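# The Vertex Separator Polytope: How Large Must the Coefficients Be?

Claude

*Autonomous unpublished manuscript*

## Abstract

The vertex separator problem asks for a cheapest set of vertices whose deletion leaves two nonempty, mutually nonadjacent shores of bounded size. Balas and de Souza gave several classes of facets of the associated polytope. We ask how large the integer coefficients of valid inequalities must be if they are to bound the optimum within a given factor for all nonnegative costs.

For $n$-vertex graphs with no bound on the shores, there is a threshold at $n^{1/2+o(1)}$. We construct graphs on which all valid inequalities with coefficients $o(\sqrt{n\ln n})$, taken together, leave a gap of $2-o(1)$. Conversely, on every graph coefficients $O(\varepsilon^{-11}\sqrt n\,\ln n)$ bring the gap down to $1+\varepsilon$. The latter result comes from a rounding theorem for weighted vertex connectivity. When the shores are limited to $2n/3$ vertices, a constant gap can require coefficients of order $n$, even on trees.

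## 1 Introduction

We consider the vertex separator problem in the form studied by Balas and de Souza [2].

INSTANCE: A connected, incomplete graph $G=(V,E)$ on $n$ vertices, an integer $b$, and costs $c\in\mathbb R^V_+$.

PROBLEM: Minimize $c(C)$ over the partitions $(A,B,C)$ of $V$ in which $1\le |A|,|B|\le b$ and no edge joins $A$ to $B$.

Such a set $C$ is a *separator*, with *shores* $A$ and $B$. Let $u_{i1}$ and $u_{i2}$ indicate that $i\in A$ and $i\in B$, respectively, and put $x_i:=1-u_{i1}-u_{i2}$. The convex hull of the feasible vectors $u$ is $P(G,b)$. For $b=n-2$ the size bound is vacuous and the problem is polynomially solvable. We call this the *unrestricted* case.

To see what any continuation of the list of inequalities in [2] can achieve, let $P_r(G,b)$ be the polytope defined by **all** valid inequalities $\alpha u\le\alpha_0$ with $\alpha\in\{-r,\dots,r\}^{2n}$. The supports, signs and right hand sides are arbitrary. For $w\in\mathbb R^V$, let $\kappa(w)$ be the least value of $w(C)$ over all separators $C$, and let
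$$z_r(c):=\min\{cx: u\in P_r(G,b)\}.$$
We measure strength by a worst-case ratio, in the spirit of Goemans [10]. Let $\gamma(n,r)$ be the supremum of $\kappa(c)/z_r(c)$ over unrestricted instances with at most $n$ vertices and $\kappa(c)>0$. We prove that
$$\gamma(n,r)\ \ge\ 2-O\!\left(\frac{r^{1/2}}{(n\ln n)^{1/4}}\right), \tag{1.1}$$
and that, for an absolute constant $K$ and all $0<\varepsilon\le1$,
$$\gamma(n,r)\ \le\ 1+\varepsilon\qquad\text{whenever } r\ge K\varepsilon^{-11}\sqrt n\,\ln n. \tag{1.2}$$
Thus, for every fixed ratio strictly between 1 and 2, the coefficient size needed is $\Omega(\sqrt{n\ln n})$ and $O(\sqrt n\,\ln n)$.

The closest earlier results concern connected dominators, i.e. dominating sets that induce a connected subgraph. Such a set $S$ meets every separator, which gives the inequality $x(S)\ge1$ of [2, Section 5]. In the unrestricted case these inequalities have worst-case gap $\Theta(\log n)$. This is the dual form of the packing theorems of Censor-Hillel, Ghaffari and Kuhn [5] and, for general costs, of Ene, Korula and Vakilian [8].

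Balas and de Souza liken separators and connected dominators to cutsets and spanning trees. For cutsets, Hershkowitz, Klein and Zenklusen [11] round any fractional edge weighting, at no extra cost, with a loss of at most 10 in its integer connectivity requirement. Hence coefficients $O(1/\varepsilon)$ give a gap of $1+\varepsilon$ for minimum cuts. By (1.1), the analogy breaks down here.

Rounding each vertex weight separately proves (1.2) only for $r$ of order $n/\varepsilon$. Independent sampling also loses too much, since keeping vertices with probability $\theta$ may reduce connectivity $k$ to about $k\theta^2$ [4, 5]. We will instead sample suitably chosen small trees of vertices.

We write $w(S):=\sum_{i\in S}w_i$. The set $N[S]$ consists of $S$ and its neighbors, and $N[i]:=N[\{i\}]$. Except in Lemma 2.1 and Proposition 3.2, all instances are unrestricted. For these,
$$c(N[i])\ge\kappa(c)\qquad\text{for all } i\in V, \tag{1.3}$$
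because either $N[i]=V$ or the neighbors of $i$ form a separator.

The paper is organized as follows. Section 2 reduces lower bounds to a question about vertex weights, and Section 3 constructs the examples. The next three sections prove (1.2). Section 4 represents the connectivity of $G$ by a forest, Section 5 samples pieces of this forest, and Section 6 uses connected dominators to control all separators at once.

## 2 Symmetric Points

Call $u$ *symmetric* if $u_{i1}=u_{i2}$ for all $i$. Given a valid inequality $\alpha u\le\alpha_0$, put
$$w_i:=\alpha_{i1}+\alpha_{i2},\qquad \rho:=w(V)-2\alpha_0 .$$
Adding the inequality for $(A,B,C)$ to the one for $(B,A,C)$ gives $\kappa(w)\ge\rho$. At a symmetric point, $\alpha u\le\alpha_0$ is equivalent to $wx\ge\rho$.

**Lemma 2.1.** *Let $b$ be arbitrary, and suppose that a single vertex $o$ forms a separator. Let $\bar x$ be a convex combination of incidence vectors of separators, and let $g\ge1$. Assume that $w\bar x\ge g\rho$ whenever $w\in\mathbb Z^V$, $w_o\le 2r$ and $1\le\rho\le\kappa(w)$. Then $z_r(c)\le c\bar x/g$.*

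*Proof.* We show that the symmetric point with $x=\bar x/g$ lies in $P_r(G,b)$. Take a defining inequality, and round $\alpha_0$ down to an integer. Then $w$ and $\rho$ are integral and $w_o\le2r$. If $\rho\ge1$, the assumption gives $wx\ge\rho$. If $\rho\le0$, then $w\bar x\ge\kappa(w)\ge\rho\ge g\rho$. □

Note that $\rho\le w_o\le 2r$ in the hypothesis of the lemma.

**Remark 2.2.** *Adding all the inequalities of [2], whatever their coefficients, does not change $z_r(c)$ for any $r\ge1$.*

*Proof.* The value $z_r(c)$ is attained at a symmetric point. The formulation in [2] and the classes numbered (5.1), (6.1) and (9.1) there have coefficients $0,\pm1$. At symmetric points their class (5.4) is a multiple of their class (5.1). In their classes (7.2) and (8.3) the lifted coefficients sum to at most $|S|-1$, so $w\ge0$ and $\rho\le1$. Then $wx\ge\rho$ is either trivial or implied by the valid inequality $\sum_{w_i>0}x_i\ge1$. □

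## 3 A Class of Graphs Requiring Large Coefficients

Let $\ell\ge1$, $t:=4^\ell$ and $m:=\ell t$. Divide $\{1,\dots,m\}$ into $t/2$ *segments* of size $2\ell$. The graph $G_\ell$ consists of the following parts.

(i) An array $Q=\{q_{ij}:1\le i\le t,\ 1\le j\le m\}$, each row of which is a clique.

(ii) A clique $R=\{p_1,\dots,p_m\}$, with $p_j$ adjacent to all of column $j$.

(iii) A set $D$ containing a vertex $v_I$ for every $\ell$-subset $I$ of a segment. The neighborhood of $v_I$ is the union $Q_I$ of the columns in $I$.

(iv) A vertex $o$ adjacent to all of $R$, and a vertex $o'$ adjacent only to $o$.

The vertices of $Q\cup R$ cost 1, the vertex $o$ costs $m$, and the others cost 0.

The idea is that an inequality with small coefficients can afford to use only a few of the $p_j$. The rows must then put their weight in the corresponding columns, while the vertices $v_I$ demand as much weight again in the other columns.

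**Theorem 3.1.** *If $r\le m/64$, then $\kappa(c)/z_r(c)\ge 2-8\sqrt{r/m}$ on $G_\ell$. Consequently (1.1) holds.*

*Proof.* A set of cost less than $m$ misses $o$, and it misses some column $j$ together with $p_j$. These vertices connect what remains of $Q\cup R\cup\{o,o'\}$. Every remaining $v_I$ keeps one of its $m$ neighbors. Since $\{o\}$ is a separator, $\kappa(c)=m$.

The sets $C_0:=R\cup D$ and $C_I:=Q_I\cup (D\setminus\{v_I\})$ are separators of cost $m$. Put $\eta:=2\sqrt{r/m}\le1/4$. Let $\bar x$ give weight $\eta$ to $C_0$ and divide the weight $1-\eta$ equally among the $C_I$. We verify the hypothesis of Lemma 2.1 with $g=2-4\eta$. Let $w,\rho$ be as in that lemma, and let $J:=\{j:w(p_j)>0\}$.

*Case 1: $|J|\ge\eta m$.* The vertex $o$ together with the negatively weighted vertices of $C_0$ is a separator. Hence these negative weights sum to at least $-2r$, and $w(C_0)\ge\eta m-2r$. It follows that $\eta\, w(C_0)\ge4r-2r\ge\rho$, so $w\bar x\ge(2-\eta)\rho$.

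*Case 2: $|J|<\eta m$.* Obtain $J'$ from $J$ by adding every segment that has more than $\ell$ elements in $J$. Then $|J'|<2\eta m<m$. For each row $i$, the set
$$D\cup\{q_{ij}:j\in J'\}\cup\{p_j:j\notin J'\}$$
is a separator. As $w(p_j)\le0$ for $j\notin J'$, we get $\sum_{j\in J'}w(q_{ij})\ge\rho-w(D)$.

Each segment has either no columns or at least $\ell$ columns outside $J'$. Every $Q_I$ is a separator, so averaging over the sets $I$ disjoint from $J'$ in each segment shows that the columns outside $J'$ have total weight at least $(m-|J'|)\rho/\ell$. Adding the two estimates gives
$$w(D)+w(Q)/t\ \ge\ (2-2\eta)\rho .$$
The average of $w(Q_I)$ over all $I$ is $w(Q)/t$, which is therefore at least $\rho$. Since $1/|D|\le 1/m\le\eta$, the average of $w(C_I)$ is
$$\Big(1-\frac1{|D|}\Big)\Big(w(D)+\frac{w(Q)}t\Big)+\frac1{|D|}\cdot\frac{w(Q)}t\ \ge\ (2-3\eta)\rho .$$
Thus $w\bar x\ge(1-\eta)(2-3\eta)\rho+\eta\rho\ge(2-4\eta)\rho$.

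Lemma 2.1 now gives the first assertion. The graph has at most $\ell t^2+\ell t+t^2/2+2\le2\ell\,16^\ell$ vertices. For $n\ge32$, take the largest $\ell$ with $2\ell\,16^\ell\le n$. Then $m^2\ge\ell n/64$ and $\ell=\Omega(\ln n)$. This proves (1.1), which is trivial in the remaining cases. □

With an effective size bound, the answer is simpler.

**Proposition 3.2.** *Let $n=4m+1$ and $2m+1\le b\le n-2$. There is a tree on $n$ vertices, with nonnegative costs, for which $\kappa(c)/z_r(c)\ge(n-b)/(8r)$. On the other hand, every feasible instance satisfies $z_r(c)\ge(1-n/r)\kappa(c)$.*

*Proof.* Attach $2m$ paths of length two to a vertex $o$. Give $o$ cost $m$ and the other vertices cost 1. A separator $C$ avoiding $o$ leaves $o$ in a component with at least $n-2|C|$ vertices. Hence $\kappa(c)\ge\min\{m,(n-b)/2\}=(n-b)/2$.

The set $\{o\}$ is a separator, and so is every set of $m$ neighbors of $o$. Let $\bar x$ be the average of the latter. If $w$ is integral and $\kappa(w)\ge1$, the $m$ lightest neighbors have positive total weight, so each of the other $m$ has weight at least 1. Thus $w\bar x\ge m/2$. Lemma 2.1 with $g=\max\{1,m/(4r)\}$ gives $z_r(c)\le4r$.

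For the second assertion we may assume $\kappa(c)>0$. Put $w_i:=\min\{r,\lfloor rc_i/\kappa(c)\rfloor\}$. Then $wx\ge r-n$ is valid, and $w\le rc/\kappa(c)$. □

## 4 Separators and Forests

We now turn to (1.2). Fix an integer $d\ge100$ and put $\varepsilon:=1/d$. Let $c$ be positive and integral, and let $k:=\kappa(c)$. Let $x\in\mathbb Q^V$ be a positive vector, which we regard as a vector of prices. Our aim is an integral $w\ge0$ with $\kappa(w)\ge r$ and $wx\le(1+O(\varepsilon))\,r\,cx/k$.

A *labelled graph* $F$ has a set $U$ of *nodes*, each node $a$ carrying a label $\bar a\in V$, such that adjacent nodes have adjacent labels. Let $U_i$ be the set of nodes labelled $i$, and let $U_X:=\bigcup_{i\in X}U_i$.

A *pair* $(X,Y)$ consists of two disjoint, possibly empty, subsets of $V$. We write $Z:=V\setminus(X\cup Y)$. The pair is *admissible* if
$$\max\{c(X),c(Y)\}\le c(V)-(1-2\varepsilon)k .$$
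Let $\nu_F(X,Y)$ be the size of a maximum matching of $F$ between $U_X$ and $U_Y$, and define
$$h(X,Y):=\frac1{\varepsilon k}\sum_{\substack{i\in X,\ j\in Y\\ ij\in E}}c_ic_j,\qquad f_F(X,Y):=c(Z)+h(X,Y)+\nu_F(X,Y).$$
The term $h$ will account for connections that survive sampling without help. The edges of $F$ supply the rest.

Replacing $c$ by $Mc$ and $F$ by $M$ disjoint copies multiplies $k$, $h$ and $f_F$ by $M$. It preserves admissibility and the ratio $cx/k$. We call this *scaling*.

Let $L\le(1-2\varepsilon)k$. We call $F$ *$L$-feasible* if $|U_i|=c_i$ for all $i$ and $f_F\ge L$ on all admissible pairs. An admissible pair with $f_F=L$ is then *tight*. An edge is *critical* for a pair if its deletion lowers $\nu_F$. The critical edges of a pair lie in every maximum matching, so they form a matching. A *witness* of an ordered edge $(p,q)$ is a tight pair $(X,Y)$ for which $pq$ is critical, with $\bar p\in X$ and $\bar q\in Y$.

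When $|U_i|=c_i$ for all $i$, König's theorem gives
$$c(Z)+\nu_F(X,Y)=\min\{\varphi(A,B):A\subseteq U_X,\ B\subseteq U_Y\}, \tag{4.1}$$
where $\varphi(A,B):=|U|-|A|-|B|+e_F(A,B)$ and $e_F$ counts the edges between two sets. Checking one ordered edge at a time shows that both $\varphi$ and $h$ satisfy the set-pair inequality used by Frank and Jordán [9]. By (4.1), so does $f_F$:
$$f_F(X\cap X',Y\cup Y')+f_F(X\cup X',Y\cap Y')\le f_F(X,Y)+f_F(X',Y'). \tag{4.2}$$

The next lemma is a variant of Mader's theorem on cycles of critical edges [12].

**Lemma 4.1.** *Let $F$ be $L$-feasible, and let $(X,Y)$ and $(X',Y')$ be tight.*

*(a) Every $i\in X$ satisfies $c(N[i]\cap Y)\le\varepsilon k$. If $X\cap X'\ne\emptyset$, then $(X\cap X',Y\cup Y')$ is admissible. The same holds with the sides interchanged.*

*(b) If the two pairs are witnesses of $(p,q)$ and $(p,q')$, where $q\ne q'$, then $Y\cap Y'=\emptyset$ and $c(Y)+c(Y')<c(X)+c(X')$.*

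*(c) If every edge has a witness, then $F$ is a forest.*

*Proof.* (a) Removing $i$ from $X$ preserves admissibility and changes $f_F$ by at most $c_i-c_i\,c(N[i]\cap Y)/(\varepsilon k)$. This must be nonnegative. If $i\in X\cap X'$, then (1.3) gives $c(N[i]\setminus(Y\cup Y'))\ge(1-2\varepsilon)k$, as required.

(b) After $pq$ is deleted, a minimum cover of the edges between $U_X$ and $U_Y$ has size $\nu_F(X,Y)-1$, so it contains neither $p$ nor $q$. Its complement gives a minimizer $(A,B)$ in (4.1) with $p\in A$ and $q\in B$. Choose $(A',B')$ likewise.

The node $p$ has two neighbors in $B\cup B'$, so removing it from $A\cap A'$ lowers $\varphi(A\cap A',B\cup B')$. Thus (4.2) is strict, and one of the pairs on its left side is inadmissible. The first is admissible by (a), so the second is not. Applying (a) with the sides interchanged gives $Y\cap Y'=\emptyset$. Moreover,
$$c(X\cup X')>c(V)-(1-2\varepsilon)k\ge c(Y\cup Y').$$

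(c) Suppose there is a cycle, and let $(X_j,Y_j)$ be witnesses of its consecutive edges, ordered along the cycle. Part (b), at the common node of edges $j$ and $j+1$, gives $c(X_j)+c(Y_{j+1})<c(Y_j)+c(X_{j+1})$. Summing around the cycle is a contradiction. □

Let the *price* of an edge $pq$ be $\min\{x_{\bar p},x_{\bar q}\}$. We choose the forest so that these prices can be charged to tight pairs.

**Lemma 4.2.** *After scaling, there are a $(1-3\varepsilon)k$-feasible forest $F$ and multipliers $\beta_{XY}\ge0$ on its tight pairs such that*

*(a) the price of each edge is at most the sum of $\beta_{XY}$ over the pairs for which it is critical;*

*(b) $\sum\beta_{XY}\le d\,cx/k$.*

*Proof.* Fix a node set with $|U_i|=c_i$. Consider the following linear program, with one variable for each labelled graph on that set:
$$\min\Big\{\sum_F\pi_F\,\mathrm{price}(F):\ \pi\ge0,\ \sum_F\pi_F=1,\ \sum_F\pi_Ff_F(X,Y)\ge L\ \text{ for all admissible }(X,Y)\Big\}.$$
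It is feasible for $L\le(1-2\varepsilon)k$. Indeed, let $F$ have all permitted edges, and take a minimum cover of the edges between $U_X$ and $U_Y$. If the cover contains $U_X$ or $U_Y$, admissibility gives $f_F\ge L$. Otherwise the labels of the uncovered nodes in $U_X$ and $U_Y$ are the shores of a separator, and $f_F\ge k$.

The dual maximizes $\beta_0+L\sum\beta_{XY}$, with $\beta_{XY}\ge0$, subject to
$$\beta_0+\sum\beta_{XY}f_F(X,Y)\le\mathrm{price}(F)\qquad\text{for all }F.$$
Take rational optimal solutions, and let $M$ be a common denominator of the $\pi_F$. The disjoint union of $M\pi_F$ copies of each $F$ is $ML$-feasible for $Mc$. Every pair with $\beta_{XY}>0$ is tight for it.

If $\pi_F>0$, the dual constraint of $F$ holds with equality. Comparing it with the constraint of $F$ minus an edge gives (a). Since prices are positive, every edge of the union has a witness, and the union is a forest by Lemma 4.1(c). Rooting its trees and charging each edge to its lower end shows that the value of the program is at most $cx$.

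Now take $L=(1-3\varepsilon)k$. The optimal dual solution remains feasible when $L$ is raised by $\varepsilon k$. Its value, which was nonnegative, rises by $\varepsilon k\sum\beta_{XY}$ and is still at most $cx$. This proves (b). □

Fix this forest and root each of its trees. Call a node *large* if it has at least $d^2$ descendants, itself included.

**Lemma 4.3.** *Let $q$ be a child of $p$ with $n_q$ descendants, and let $(X,Y)$ be a witness of $(p,q)$. Then $c(Y)\ge\varepsilon k(n_q+1)$. In particular, $c(Y)>dk$ if $q$ is large.*

*Proof.* We use induction on $n_q$. Let $(X_j,Y_j)$ be witnesses of the edges from $q$ to its children, if any. By Lemma 4.1, the sets $X,Y_1,Y_2,\dots$ are pairwise disjoint, and each meets $N[\bar q]$ in a set of cost at most $\varepsilon k$. Therefore
$$c(V)\ge k+(c(X)-\varepsilon k)+\sum_j(c(Y_j)-\varepsilon k).$$
Tightness gives $c(V)\le c(X)+c(Y)+(1-3\varepsilon)k$. Hence
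$$c(Y)\ge2\varepsilon k+\sum_j(c(Y_j)-\varepsilon k)\ge2\varepsilon k+\varepsilon k(n_q-1).\qquad □$$

Let $F_1$ consist of the edges whose upper end is large, and $F_2$ of the other edges. Both are regarded as graphs on all of $U$.

**Lemma 4.4.** *For every tight pair $(X,Y)$ there is a set $W\supseteq Y$, with $c(W\setminus Y)\le dk$, that has the following property. If $a_0,\dots,a_l$ is a descending path in $F_1$, $1\le l\le d$, and $(X,Y)$ is a witness of $(a_0,a_1)$, then $\bar a_l\in W$.*

*Proof.* Put $W_1:=Y$. Obtain $W_{j+1}$ from $W_j$ by adding $V\setminus X'$ for every tight pair $(X',Y')$ with $Y'\subseteq W_j$ and $Y'\cap Y\ne\emptyset$.

We claim that $c(W_{j+1}\setminus W_j)\le k$. This is clear if $c(V\setminus W_j)\le k$. Otherwise start with $(X^*,Y^*)=(X,Y)$ and absorb the pairs $(X',Y')$ one at a time, passing to $(X^*\cap X',Y^*\cup Y')$. This pair is admissible because its second side lies in $W_j$. The pair $(X^*\cup X',Y^*\cap Y')$ is admissible by Lemma 4.1(a). By (4.2), both are tight. At the end, $W_{j+1}\setminus W_j\subseteq V\setminus(X^*\cup Y^*)$, which proves the claim.

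Take $W:=W_d$. Given the path, choose witnesses $(X_j,Y_j)$ of $(a_{j-1},a_j)$, the first being $(X,Y)$. Suppose that $Y_j\subseteq W_j$ and $j<l$. The node $a_j$ is large, so $c(Y_j)>dk$, and hence $Y_j$ meets $Y$. Lemma 4.1(b) now gives $Y_{j+1}\subseteq V\setminus X_j\subseteq W_{j+1}$. By induction, $\bar a_l\in Y_l\subseteq W$. □

The main result of this section says that, at a small extra price, no tree of $F_1$ needs to repeat a label often.

**Theorem 4.5.** *After scaling, there is a labelled forest $F$, with edges partitioned into $F_1$ and $F_2$, such that*

*(i) $|U_i|\ge c_i$ for all $i$, and $\sum_ix_i|U_i|\le(1+2\varepsilon)cx$;*

*(ii) $f_F\ge(1-3\varepsilon)k$ on all admissible pairs;*

*(iii) no label occurs more than $3d^4$ times in a component of $F_1$;*

*(iv) each component of $F_2$ has at most $d^2$ nodes, at most one of which is incident with an edge of $F_1$.*

*Proof.* The forest fixed above satisfies (i), (ii) and (iv). We modify it to obtain (iii).

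Let $\Delta(p)$ be the set of nodes reached from $p$ by descending paths in $F_1$ with between 1 and $d$ edges. For a child $q$ of $p$, let $S(p,q)$ be the union of the sets $Y$ over all witnesses $(X,Y)$ of $(p,q)$. Then $\bar q\in S(p,q)$. By Lemma 4.1(b), these sets are disjoint for distinct children of $p$.

Call such an edge $pq\in F_1$ *bad* if some label $i\notin S(p,q)$ occurs more than $2d^4$ times in $\Delta(p)$, with at least one of these occurrences at a descendant of $q$. That descendant is not $q$ itself, so $q$ is large.

Fix a tight pair $(X,Y)$, and consider the bad edges $(p,q)$ that it witnesses. Their upper ends are distinct. For each of them the label $i$ lies in $W\setminus Y$, by Lemma 4.4. At most $dk$ nodes have labels in $W\setminus Y$, and each belongs to at most $d$ sets $\Delta(p)$. So there are at most $k/(2d^2)$ such edges. Applying this to $(Y,X)$ as well, we find that at most $k/d^2$ bad edges are critical for any one tight pair. By Lemma 4.2, the total price of the bad edges is at most $\varepsilon\,cx$.

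To *cut* a large node is to create a new node with the same label and transfer to it all edges to the children. Choose a residue class of depths modulo $d$ whose nodes $a$ satisfy $\sum x_{\bar a}\le\varepsilon\,cx$, and cut its large nodes. Then treat each bad edge $pq$ as follows. If $x_{\bar q}\le x_{\bar p}$, cut $q$, unless this has been done. Otherwise replace the upper end of this one edge by a new node labelled $\bar p$.

These operations respect the bound in (i). They preserve every matching, so (ii) holds. The new nodes are isolated in $F_2$, so (iv) holds.

Each component $T$ of the new $F_1$ is a copy of a subtree of the old $F_1$ of depth at most $d$. A bad edge of $T$ either ends in a leaf or is the only edge at the root.

Fix a label $i$, and let $p$ be a node of $T$ such that $i$ occurs more than $2d^4$ times in $\Delta(p)$. We claim that $i$ occurs in at most one branch of $T$ below $p$. Suppose $p$ has several children and the branch at $q$ contains $i$. If $i\notin S(p,q)$, then $pq$ is bad, so $q$ is a leaf and $i=\bar q\in S(p,q)$, a contradiction. Thus $i\in S(p,q)$, which determines $q$.

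Follow these unique branches down from the root until at most $2d^4$ occurrences of $i$ remain below. This shows that $i$ occurs at most $2d^4+d+1\le3d^4$ times in $T$. □

## 5 Sampling Across One Split

A *split* is a partition $(X,Z,Y)$ of $V$, with empty parts allowed, such that each of $X\cup Z$ and $Y\cup Z$ contains some set $N[i]$. By (1.3), every pair $(X',Y')$ with $X'\subseteq X$ and $Y'\subseteq Y$ is then admissible.

Regard $w\in\mathbb Z^V_+$ as placing $w_i$ *tokens* on vertex $i$, two tokens being adjacent when their vertices are. For a given split, let $\tau(w)$ be $w(Z)$ plus the size of a maximum matching between the tokens on $X$ and those on $Y$.

**Proposition 5.1.** *Let $\lambda:=d^8\sqrt n$. There is a random $w\in\mathbb Z_+^V$ with $\mathbb E\,wx\le(1+4\varepsilon)\lambda\,cx/k$ such that, for every split,*
$$\mathbb E\min\{\lambda,\tau(w)\}\ge(1-7\varepsilon)\lambda .$$

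*Proof.* **The distribution.** Take the forest of Theorem 4.5, scaled so that $k\ge\lambda$ and $d$ divides every $|U_i|$. Put $\theta:=\lambda/k$ and $H:=3d^7/\theta$. A label $i$, and any node carrying it, is *heavy* if $|U_i|\ge H$ and *light* otherwise.

There are at most $nH=3\sqrt n\,\varepsilon k$ light nodes. In the subforest of $F_1$ that they induce, repeatedly delete a lowest node with more than $3\sqrt n$ remaining descendants. This deletes a set $D$ of at most $\varepsilon k$ nodes and leaves components with at most $3\sqrt n$ nodes.

Now add $\varepsilon|U_i|$ isolated *spare* nodes of each label $i$; these are not counted in $U_i$. Retain all edges of $F_2$, and those edges of $F_1$ whose ends are both light and outside $D$. Call the resulting components *groups*. By Theorem 4.5(iv), each group has at most $3d^2\sqrt n\le\varepsilon^5\lambda$ nodes.

Select the groups independently with probability $\theta$, and let $w_i$ count the selected nodes labelled $i$. Then
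$$\mathbb E\,wx\le\theta(1+\varepsilon)(1+2\varepsilon)cx\le(1+4\varepsilon)\lambda\,cx/k.$$

**A flow.** Fix a split. Form a network with unit capacity arcs from a source to $U_X$, along the edges of $F$ from $U_X$ to $U_Y$, and from $U_Y$ to a sink. Add the vertices of $X\cup Y$, with arcs of infinite capacity from $U_i$ to $i\in X$ and from $j\in Y$ to $U_j$. For every edge $ij$ from $X$ to $Y$, add an arc of capacity $c_ic_j/(\varepsilon k)$.

Consider a finite cut. Let $X'$ be the part of $X$ on its source side and $Y'$ the part of $Y$ on its sink side. Its capacity is at least
$$c(X\setminus X')+c(Y\setminus Y')+h(X',Y')+\nu_F(X',Y')=f_F(X',Y')-c(Z).$$
Hence there is a flow of value at least $(1-3\varepsilon)k-c(Z)$. Discard the flow through edges of $F$ that meet $D$, losing at most $\varepsilon k$. Let $\psi_{ij}$ denote the flow on the arc $ij$.

**A fractional matching.** In each component of $F_2$ designate a *head*, choosing the node incident with $F_1$ if there is one. Spare nodes are also heads. The heads of a group lie in one component of $F_1$, and a group with a heavy head has no other head. We redistribute the flow in two steps.

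First, for each heavy label $i$, take the flow on each edge of $F_1$ with an end labelled $i$, and spread that end over all heads labelled $i$. Do so in proportion to the capacity, out of 1, that the flow on $F_2$ leaves unused. If both ends are heavy, use the product of the two distributions. The available capacity is at least the amount moved, so no node is overloaded. It is also at least $\varepsilon H$, because of the spare nodes. Each head therefore receives a share of at most $\theta/(3d^6)$.

The total unused capacity at any label $i\in X$ is now at least $\varepsilon c_i+\sum_j\psi_{ij}$, and similarly on $Y$. In the second step, distribute each $\psi_{ij}$ over the pairs of nodes labelled $i$ and $j$, in proportion to the product of their unused capacities. Again no node is overloaded, and each pair receives at most $\psi_{ij}/(\varepsilon^2c_ic_j)\le d^3/k$.

The result is a fractional matching $y$ between nodes with adjacent labels in $X$ and $Y$. Its total value $|y|$ satisfies $c(Z)+|y|\ge(1-4\varepsilon)k$. Write $y(a,\Gamma)$ for its value between a node $a$ and a group $\Gamma$. We claim that
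$$y(a,\Gamma)\le2\varepsilon^2\theta\qquad\text{whenever }a\notin\Gamma. \tag{5.1}$$
The second step contributes at most $\varepsilon^5\lambda d^3/k=\varepsilon^2\theta$. Any other contribution comes from an edge of $F_1$ with a heavy end.

If $\Gamma$ has a heavy head, that head receives its share of at most one unit from $a$. Otherwise $a$ is a heavy head. By Theorem 4.5(iii), at most $3d^4$ units flowed along $F_1$ between $\Gamma$ and the nodes labelled $\bar a$, and $a$ receives its share of these. In either case the contribution is at most $\varepsilon^2\theta$. This proves (5.1).

**The mean.** Let $\xi_\Gamma$ and $\xi_a$ indicate the selection of a group and of a node. Put $\hat y_{aa'}:=y_{aa'}\xi_a$ if $a$ and $a'$ share a group, and $\hat y_{aa'}:=y_{aa'}\xi_a\xi_{a'}/\theta$ otherwise. Then $\mathbb E|\hat y|=\theta|y|$. The total of $\hat y$ at a node $a$ with group $\Gamma_a$ is $\xi_a\sigma_a$, where
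$$\sigma_a:=y(a,\Gamma_a)+\sum_{\Gamma\ne\Gamma_a}y(a,\Gamma)\,\xi_\Gamma/\theta .$$
This variable is independent of $\xi_a$. Its mean is the total $y(a)\le1$ of $y$ at $a$, and by (5.1) its variance is at most $2\varepsilon^2y(a)$. The inequality $(s-\varepsilon)_+\le s^2/(4\varepsilon)$ gives
$$\mathbb E(\sigma_a-1-\varepsilon)_+\le\varepsilon\, y(a)/2 .$$

By König's theorem, some $\tau(w)-w(Z)$ selected nodes cover the support of $\hat y$. Therefore
$$|\hat y|\le(1+\varepsilon)\big(\tau(w)-w(Z)\big)+\sum_a\xi_a(\sigma_a-1-\varepsilon)_+ .$$
Taking expectations and using $\sum_a y(a)=2|y|$, we obtain
$$\mu:=\mathbb E\,\tau(w)\ge\theta c(Z)+(1-2\varepsilon)\theta|y|\ge(1-6\varepsilon)\lambda .$$

**The variance.** Let $\tau_\Gamma$ be the value of $\tau$ with $\Gamma$ unselected. The Efron–Stein inequality [3, Theorem 3.1] gives $\operatorname{Var}\tau\le\sum_\Gamma\mathbb E(\tau-\tau_\Gamma)^2$. The difference $\tau-\tau_\Gamma$ is at most the number of selected nodes of $\Gamma$ that have labels in $Z$ or are covered by a fixed maximum matching. Each of these numbers is at most $\varepsilon^5\lambda$, and their sum is at most $2\tau$. Hence $\operatorname{Var}\tau\le2\varepsilon^5\lambda\mu\le\varepsilon^2\mu^2$, and
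$$\mathbb E\min\{\lambda,\tau\}\ge\min\{\lambda,\mu\}\;\mathbb E\min\{1,\tau/\mu\}\ge(1-6\varepsilon)(1-\varepsilon)\lambda.\qquad □$$

## 6 From Splits to Separators

Proposition 5.1 treats one split at a time, and there are too many splits for a union bound. We will instead extract a sparse random set from repeated samples. A light separator would often be missed by this set, whereas a connected dominator misses none.

Growing a connected dominator in rounds goes back to [5], and thinning a sample to avoid a small separator is used by Christoph, Hunter and Sudakov [7]. To lose no constant factor, we thin in connected bundles. The following lemma plays the role of the reduction to hypergraphs in [6].

**Lemma 6.1.** *Let $S$ be a dominating set with components $K_1,\dots,K_m$, where $m\ge2$. There are $m$ splits, depending only on $S$, with associated functions $\tau_1,\dots,\tau_m$ and the following property. The tokens of any $w\in\mathbb Z^V_+$ can be partitioned into bundles so that, for each $j$, there are at least $\tau_j(w)$ bundles each of which, when added to $S$, joins $K_j$ to another component.*

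*Proof.* Give color $j$ to the vertices of $N[K_j]$ and to their tokens. Every vertex gets at least one color. Let $X_j$ contain the vertices whose only color is $j$, let $Z_j$ contain the other vertices of color $j$, and let $Y_j$ be the rest. This is a split.

For each $j$, take a maximum matching of tokens between $X_j$ and $Y_j$, and direct it away from $X_j$. Every token has at most one outgoing arc. A tail has a single color, which its head lacks. Tails with a common head have different colors.

We claim that in any loopless digraph with outdegrees at most 1, the tails can be covered by disjoint directed cycles and in-stars, each star having at least one arc. If every tail has an entering arc, the arcs form disjoint cycles. Otherwise take a tail $p$ with no entering arc, and let $q$ be its head. Delete the arcs leaving $p$ and $q$, and apply induction. In the resulting cover $p$ is unused, and $q$ is either unused or the center of a star. Adding the arc $pq$ proves the claim.

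Divide each even cycle of the cover into adjacent pairs. An odd cycle has three consecutive tokens of distinct colors, since otherwise its colors would alternate. Divide it into such a triple and adjacent pairs. The bundles are these pairs and triples, the stars, and the remaining single tokens.

Each bundle is connected, and no two of its tokens share a color. So the tokens on $Z_j$ and the tails on $X_j$, which number $\tau_j(w)$, lie in distinct bundles. Each of these bundles carries color $j$ and another color. □

**Proposition 6.2.** *Let $0<\delta\le1/10$ and $\lambda>0$. Suppose that a random $w\in\mathbb Z_+^V$ satisfies $\mathbb E\min\{\lambda,\tau(w)\}\ge(1-\delta)\lambda$ for every split. Let $w^*$ be the sum of $T$ independent copies of $w$, and put $\ell:=\lceil\log_2(1/\delta)\rceil$. Then*
$$\Pr\big[\kappa(w^*)<(1-4\delta)\lambda T\big]\le\delta^{-1}n^{\ell+1}e^{-\delta^2T}.$$

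*Proof.* Let $w^1,\dots,w^T$ be the copies. Starting from $S_0=\emptyset$, we construct $S_t$ from $S_{t-1}$ as follows. If $S_{t-1}$ is dominating but disconnected, bundle the tokens of $w^t$ by Lemma 6.1. Otherwise use single tokens as bundles. Choose each bundle independently with probability $1-e^{-\delta/\lambda}$, and add the vertices of the chosen bundles.

Condition on $w^1,\dots,w^T$, and let $C$ be a separator attaining $\kappa(w^*)$. At most $w^t(C)$ bundles meet $C$ in round $t$. Hence $S_T$ avoids $C$ with probability at least $e^{-\delta\kappa(w^*)/\lambda}$. Every connected dominator meets $C$ [2, Proposition 4.1], so
$$\mathbb E\,e^{-\delta\kappa(w^*)/\lambda}\le\Pr[S_T\text{ is not a connected dominator}]. \tag{6.1}$$

To bound the right side, we define the *defects* and the potential $\Phi$ of a set $S$.

- If $S$ leaves $m\ge1$ vertices undominated, these are its defects, and $\Phi(S):=mn^\ell/\delta$.
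- If $S$ is dominating with $m\ge2$ components, these are its defects, and $\Phi(S):=m^\ell$.
- If $S$ is a connected dominator, then $\Phi(S):=0$. All its supersets then have potential 0.

A defect is *repaired* when it becomes dominated or is joined to another component, respectively. If a round repairs a fraction $\phi$ of the defects, it multiplies $\Phi$ by at most $1-(1-\delta)\phi$. Indeed, in the first case the factor is $1-\phi$ when $\phi<1$, and at most $\delta$ when $\phi=1$. In the second case no new component arises, and by convexity the factor is at most $(1-\phi/2)^\ell\le1-\phi+\phi2^{-\ell}$.

Each defect of $S_{t-1}$ has a split, independent of $w^t$, such that any one of $\tau(w^t)$ bundles repairs it. For a component this is Lemma 6.1. For an undominated vertex $i$, use $(\emptyset,N[i],V\setminus N[i])$. By concavity, the probability of repair, given $S_{t-1}$, is at least
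$$\mathbb E\big(1-e^{-\delta\tau/\lambda}\big)\ge(1-e^{-\delta})\,\mathbb E\min\{1,\tau/\lambda\}\ge(1-e^{-\delta})(1-\delta).$$
Since $(1-e^{-\delta})(1-\delta)^2\ge\delta(1-3\delta)$, we get
$$\mathbb E\,\Phi(S_T)\le\delta^{-1}n^{\ell+1}e^{-\delta(1-3\delta)T}.$$
This bounds the right side of (6.1), and Markov's inequality completes the proof. □

We can now prove the rounding theorem.

**Theorem 6.3.** *There is an absolute constant $K$ with the following property. Consider an unrestricted instance with positive rational costs $c$, and a positive rational vector $x$. If $0<\varepsilon_0\le1$ and $r\ge K\varepsilon_0^{-11}\sqrt n\,\ln n$, then some $w\in\mathbb Z_+^V$ satisfies*
$$\kappa(w)\ge r,\qquad wx\le(1+\varepsilon_0)\,r\,\frac{cx}{\kappa(c)} .$$

*Proof.* Scale $c$ to be integral. Let $d\ge100$ and $\varepsilon=1/d$, and suppose that $r\ge d^{11}\sqrt n\ln n=\lambda d^3\ln n$. Apply Proposition 6.2 to the vector of Proposition 5.1, with
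$$\delta:=7\varepsilon,\qquad T:=\Big\lceil \frac{r}{(1-28\varepsilon)\lambda}\Big\rceil\ge d^3\ln n.$$
Since $\ell+1\le d$, the probability that $\kappa(w^*)<r$ is at most $d\,n^{d}e^{-49d\ln n}\le\varepsilon$. Also $\lambda T=(1+O(\varepsilon))r$. Hence
$$\mathbb E\big[w^*x\ \big|\ \kappa(w^*)\ge r\big]\le\frac{1+4\varepsilon}{1-\varepsilon}\,\lambda T\,\frac{cx}{k}=(1+O(\varepsilon))\,r\,\frac{cx}{k}.$$
Some outcome is at least this good. It remains to take $d$ to be a sufficiently large constant multiple of $\lceil1/\varepsilon_0\rceil$. □

**Corollary 6.4.** *The bound (1.2) holds.*

*Proof.* Let $\varepsilon_0$ and $r$ be as in Theorem 6.3. Since $\kappa$ and $z_r$ are continuous in $c$, we may assume that $c$ is positive and rational. Let $u\in P_r(G,n-2)$ attain $z_r(c)$, with associated vector $x^*\ge0$. Choose a positive rational $x\ge x^*$, and take $w$ from the theorem.

Replacing each $w_i$ by $\min\{w_i,r\}$ preserves both conclusions. Then
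$$\sum_{i\in V} w_i(u_{i1}+u_{i2})\le w(V)-r$$
is one of the inequalities defining $P_r(G,n-2)$. Thus $r\le wx^*\le(1+\varepsilon_0)\,r\,cx/\kappa(c)$. Letting $x$ tend to $x^*$ gives $\kappa(c)\le(1+\varepsilon_0)z_r(c)$. □

## 7 Concluding Remarks

In the unrestricted case, no family of valid inequalities with integer coefficients $o(\sqrt{n\ln n})$, added to those of [2], guarantees a fixed ratio below 2. Coefficients $O(\sqrt n\,\ln n)$ guarantee any fixed ratio above 1. Symmetric inequalities with nonnegative coefficients suffice for the upper bound, while the lower bound allows all valid inequalities.

A factor of $\sqrt{\ln n}$ remains between the two bounds, and we have not tried to optimize the exponent 11. Theorem 6.3 is an existence result, since the linear program in Lemma 4.2 is too large to be solved directly. We leave open whether its inequalities can be found in polynomial time.
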